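# Lower Bounds for Smith's Algorithm in Branched Optimal Transport with Random Starts and Perturbed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for branched optimal transport (BOT) repeatedly optimize the branching points of a network with fixed topology. Lippmann, Fita Sanmartín and Hamprecht use Smith's reweighted least squares iteration for this convex problem, and observe about $\log n$ iterations on random problems with $n$ terminals. We show how far any guarantee must fall short of this. First, for every cost exponent $\alpha\in(0,1)$, we construct planar problems with polynomially bounded integer data on which the iteration, started at random, stays a polynomial factor above the optimum for $2^{2^{n^{\Omega(1)}}}$ steps with high probability. Second, $2^{n^{\Omega(1)}}$ steps remain necessary after an arbitrary perturbation of inverse polynomial size, so the smoothed complexity is not polynomial either. Third, clipping the denominators at a small threshold still leaves $n^{1/7}$ steps. Finally, for Euclidean Steiner trees we give a ball of starting points that need $2^{n/4}$ steps, contrary to Smith's estimate $O(n/\epsilon)$.

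## 1 Introduction

Branched optimal transport [2, 6] charges $f^\alpha$ per unit length for an edge that carries flow $f$. For $\alpha<1$ it pays to merge flows at additional nodes, the *branching points* (BPs). A *full tree topology* has the $n$ sources and sinks, or *terminals*, as leaves, and has $n-2$ BPs of degree three. The topology determines the flows $f_e$. It remains to minimize

$$\mathcal C(x)=\sum_e w_e|x_e|,\qquad w_e=f_e^\alpha, \tag{1}$$

over the BP positions in $\mathbb R^2$. Here each edge $e=(i,j)$ has a fixed orientation and $x_e=x_j-x_i$. We write $\mathcal C^*$ for the minimum. The case $\alpha=0$ is the Euclidean Steiner tree problem with given topology.

The solver of Lippmann, Fita Sanmartín and Hamprecht [9] minimizes (1) by Smith's algorithm [12], which has since also been applied to central spanning trees [5]. One step replaces $x=x^{(k)}$ by

$$x'=x^{(k+1)}=\arg\min_z\sum_e\frac{|z_e|^2}{r_e},\qquad r_e=\frac{\max(|x_e|,\delta)}{w_e}, \tag{2}$$

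with the terminals fixed. The algorithm proper has $\delta=0$, and the implementation in [9] adds a small clipping threshold $\delta>0$ for numerical stability. A step takes linear time, so efficiency depends on the number of steps. The experiments in [9, App. G.2] suggest logarithmic growth in $n$, and the theory is left open there. The same appendix reports Smith's estimate, based on an example, that $O(n/\epsilon)$ steps give accuracy $\epsilon$ when $\alpha=0$.

**Connection to reweighted least squares.** Iteration (2) is Miehle's multifacility version [10] of Weiszfeld's method, and an instance of iteratively reweighted least squares (IRLS). Such methods can fail from exceptional starting points, where a denominator becomes exactly zero [7, 11, 14]. A random start is the natural remedy. Global convergence results are available for smoothed or damped variants [1, 3, 8, 14], and interior point methods solve (1) to high accuracy in polynomial time [15]. We are not aware of a published superpolynomial lower bound for Smith's algorithm from a random start.

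This paper proves three lower bounds for $\alpha\in(0,1)$ and uniformly random starts (Theorem 4.4): a doubly exponential one, an exponential one that survives perturbation of all data, and a polynomial one for the clipped iteration. A separate construction treats $\alpha=0$ (Theorem 5.1). The plan of chaining traps, each lasting longer than the one before, follows the lower bound of Du et al. [4] for nonconvex gradient descent. Our objective is convex, and the traps are edges that have become too short. The logarithmic potential in App. C is borrowed from Straszak and Vishnoi [14]. The use of a test point on the segment towards a minimizer in Sect. 4.2 follows Kümmerle, Mayrink Verdun and Stöger [8].

## 2 Currents and gaps

Unless stated otherwise, $\delta=0$. If an edge then attains length zero, the run *breaks down*. All statements refer to the iterates that exist. Appendix D shows that breakdown has probability zero for our problems and for almost all of their perturbations.

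Regard $r_e$ as a resistance. Then $x'$ is harmonic at the BPs, so every iterate with $k\ge1$ lies in the convex hull of the terminals. Put

$$I_e=\frac{x'_e}{r_e},\qquad J_e=\frac{x_e}{r_e},\qquad \Delta=x'-x,\qquad \mathcal E=\sum_e\frac{|\Delta_e|^2}{r_e}.$$

The *current* $I$ is *balanced*: its net outflow $\operatorname{div}I$ vanishes at every BP. For $\delta=0$,

$$|x'_e|=|x_e|\cdot|I_e|/w_e. \tag{3}$$

An edge with almost no current therefore shrinks very fast.

Let $A$ be a subtree that contains all edges at each of its inner nodes. The *frozen step* $\tilde x$ on $A$ solves (2) on $A$, with the leaves of $A$ held at their positions in $x$. By linearity,

$$x'=\tilde x+\sum_{v\text{ leaf of }A}h^v\,\Delta_v\quad\text{on }A. \tag{4}$$

Here $h^v$ is the harmonic function equal to $1$ at $v$ and $0$ at the other leaves. These functions are nonnegative and sum to one.

Given vectors $F_e$ with $|F_e|\le w_e$ that are balanced at the inner nodes of $A$, define the *gap*

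$$G(z)=\sum_{e\in A}g_e(z),\qquad g_e(z)=w_e|z_e|-\langle F_e,z_e\rangle\ \ge0 .$$

Write $w_\Sigma=\sum_e w_e$. The following facts are proved in App. A.

**Lemma 2.1.**

**(a)** *We have $|I_e-J_e|\le\sum_v|\operatorname{div}J(v)|$, summed over the BPs, and hence $|I_e|\le3w_\Sigma$. The same holds for a frozen step, summing over the inner nodes of $A$.*

**(b)** *For every $\delta\ge0$,*
$$G(\tilde x)+\tfrac12\sum_{e\in A}|\tilde x_e-x_e|^2/r_e\le G(x)+\delta w_\Sigma.$$
*In particular, $\mathcal C(x')+\mathcal E/2\le\mathcal C(x)$ for $\delta=0$.*

**(c)** *If $\delta=0$ and $z$ agrees with $x$ on the leaves of $A$, then*
$$G(\tilde x)\le G(z)+\tfrac12\sum_{e\in A}|z_e-x_e|^2/r_e.$$

**(d)** *If the terminals are at least $1/2$ apart and within $\sigma$ of the horizontal axis, then the vertical component of each $I_e$ has size at most $2\sigma n w_\Sigma$.*

## 3 A BOT problem with many traps

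Our problem has a heavy source and a heavy sink next to each other. The path between them is tied to a row of lighter terminals far away. A good geometry keeps this path short, but the iteration fastens it to the light terminals one after another.

### 3.1 Terminals and topology

Fix $\alpha\in(0,1)$ and let $m$ be an even integer, sufficiently large in terms of $\alpha$. We make no attempt to optimize exponents. Set

$$N=m^{1000},\quad S=N^4,\quad D=4mS,\quad K=m^{145},\quad \Lambda=N^3,$$
$$\mu=\lceil N^{1/\alpha}\rceil,\quad \mu_0=\lceil(m^3N)^{1/\alpha}\rceil,\quad M=\lceil(m^{10}N)^{1/\alpha}\rceil .$$

Put $u=\mu^\alpha=\Theta(N)$ and $W=M^\alpha=\Theta(m^{10}N)$.

The *spine* is a path with nodes $-N-1,\dots,3m+1$, whose two ends are terminals. Every other spine node $i$ is a BP, joined by *leg* $i$ to a terminal $a_i$. Thus $n=N+3m+3$. All terminals lie on the horizontal axis, as listed below for $1\le j\le m$.

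| terminal | position | mass |
|---|---|---|
| node $-N-1$ | $D+1$ | supply $M+\mu_0$ |
| $a_i$, $-N\le i\le-1$ | $i$ | alternately supply $1$ and demand $1$ |
| $a_0$ | $0$ | demand $\mu_0$ |
| $a_{3j-2}$ | $2D+j$ | supply $\mu$ |
| $a_{3j-1}$ | $jS$ | demand $2\mu$ |
| $a_{3j}$ | $-D-j$ | supply $\mu$ |
| node $3m+1$ | $D$ | demand $M$ |

Spine edge $i$ has vector $s_i=x_{i+1}-x_i$, weight $w_i$ and current $I_i$. Leg $i$ has vector $y_i=x_i-a_i$ and current $P_i=I_i-I_{i-1}$. We use the following names.

- The BPs $i<0$ form the *delay line*, with center $c=-N/2$.
- The nodes $3j-2,3j-1,3j$ form *gadget* $j$. Its middle leg is *pin* $j$, and its other two legs are *pullers*.
- The spine edges $3j$, $0\le j\le m$, are *links*. They carry flow $M$.
- Links and pullers are *open* edges. Leg $0$, the pins and the spine edges inside the gadgets are *closed* edges.

We treat at once every BOT problem with this topology whose terminal positions and edge weights differ from the above by at most $\sigma$, where $0\le\sigma\le\Lambda^{-7}$. All spine weights lie in $[W/2,2W]$. The legs have total weight $U=O(m^3N)$, and $w_\Sigma=O(N^{2.01})$. By (3) and Lemma 2.1(a),

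$$|x'_e|\le\Lambda|x_e|\quad\text{for every edge, if }\delta=0. \tag{5}$$

Placing all BPs at $(D,0)$ shows that $\mathcal C^*=O(UD)$. If some spine node has horizontal coordinate at most $D/2$, then the spine alone costs at least $WD/4$, and so

$$\mathcal C(x)\ge m^6\,\mathcal C^*. \tag{6}$$

### 3.2 Reference forces

On spine edges $i<0$ let $\bar F_i$ be the unperturbed weight. Let $\bar F_i=W$ on links and $\bar F_i=W-u$ inside gadgets. Give leg $i$ the value $\bar F_i-\bar F_{i-1}$. The three legs of a gadget then receive $-u$, $0$ and $u$. The vectors $F_e=(1-\sigma)(\bar F_e,0)$ are balanced at every BP and vanish on the pins.

A mass $\theta\le\mu_0$ changes a spine weight by at most $\theta(M/2)^{\alpha-1}\le\theta^\alpha/2$. It follows that $|F_e|\le w_e$ everywhere. The slack is at least $1/3$ on the legs of the delay line and at least $u/3$ on closed edges.

Let $A_{p,q}$ consist of the spine edges $p,\dots,q-1$ and the legs $p+1,\dots,q-1$. Its gap satisfies

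$$G_{p,q}(x)\ \ge\ \frac13\sum_{p<i<\min(q,0)}|y_i|+\frac u3\sum_{\text{closed }e\in A_{p,q}}|x_e|. \tag{7}$$

The *reference configuration* $x^*$ places each BP $i\le0$ at $a_i$, and all of gadget $j$ at $a_{3j-1}$. Its closed edges have length zero.

Let $z$ lie in the convex hull of the terminals. An open edge is *extended* in $z$ if $z_e$ has component at least $S/2$ in the direction of $F_e$. The vertical component of $z_e$ is at most $2\sigma$, so for an extended edge

$$\big|w_ez_e/|z_e|-F_e\big|=O(\sigma W),\qquad g_e(z)=O(\sigma WD). \tag{8}$$

The current of pin $j$ is a signed sum of the currents on the four open edges at gadget $j$. The corresponding sum of the $F_e$ is zero. If these four edges are extended in $x$, we therefore have

$$|P_{3j-1}|\le\sum_{\text{these four }e}|\Delta_e|/r_e+O(\sigma W). \tag{9}$$

So a pin shrinks by a factor that reflects how slowly its surroundings move, whereas by (5) it can regrow only by a factor $\Lambda$ per step.

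## 4 The number of iterations for $0<\alpha<1$

### 4.1 From a random start to the first trap

Draw the BPs independently and uniformly from the square $Z=[-3D,3D]^2$. Every edge then has length at most $9D$. Call the start *spread* if the following hold.

- **(S1)** Any $N^{0.51}$ consecutive spine edges between nodes $-N$ and $0$ have total length at least $N^{0.51}D/4$.
- **(S2)** Every spine edge and every leg of index $i\ge0$ has length at least $D/m$.

An edge is shorter than $tD$ with probability at most $\pi t^2/36$, and disjoint edges are independent. Hoeffding's inequality for (S1) and a union bound for (S2) show that the start is spread with probability $1-O(1/m)$.

The delay line keeps the pull of the heavy source away from the gadgets for $K$ steps (App. B).

**Lemma 4.1.** *If the start is spread and $0\le\delta\le1/N$, then $|y_c^{(k)}|\le9N^{1.52}$ for $1\le k\le K+1$.*

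**Definition 4.1.** An iterate $x^{(k)}$, $k\ge1$, is a *$(j,\tau)$-trap* if $|y_{3j-1}|\le\Lambda^{-2\tau}$ and $G_{3j-1,3m+1}(x^{(k)})\le uS/100$.

During the delay the gadgets approach $x^*$, and pin $1$ becomes exponentially short (App. C).

**Lemma 4.2.** *If the start is spread, then some iterate $x^{(k)}$ with $k\le K$ is a $(1,m^{12})$-trap.*

### 4.2 From one trap to the next

A short pin shields everything beyond it, whatever happens on the other side.

**Lemma 4.3.** *Let $j<m$, let $\tau\ge m^{12}$ be an integer, and let $x^{(k)}$ be a $(j,\tau)$-trap. Then $x^{(k+\tau)}$ is a $(j+1,2\tau)$-trap. If $\sigma=0$, it is a $(j+1,\tau^2/m^{11})$-trap.*

*Proof.* Put $\nu=3j-1$, $A=A_{\nu,3m+1}$, $H=G_{\nu,3m+1}$ and $\beta=\Lambda^{-\tau}$. By (5), $|y_\nu|\le\beta$ at the times $k,\dots,k+\tau$.

Consider one of these $\tau$ steps and suppose that $H(x)\le uS/50$. By (7), each BP $i\ge\nu$ is within $3H(x)/u+\beta\le S/10$ of $x_i^*$. Hence all open edges of $A$ are extended.

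Let $x^\circ$ equal $x^*$, except that $x^\circ_\nu=x^\circ_{\nu+1}=x_\nu$. Its closed edges in $A$ vanish, so $H(x^\circ)=O(m\sigma WD)$ by (8). For each BP of $A$, the distance $|x_i-x_i^\circ|$ is at most the total length of the closed edges of $A$ in its gadget. Each gadget meets at most four open edges. Moreover, $|x^\circ_e-x_e|\le|x_e|$ on every edge of $A$. Therefore

$$\sum_{e\in A}\frac{|x_e^\circ-x_e|^2}{r_e}\le2W\sum_{e\in A}|x^\circ_e-x_e|\le10W\sum_{\text{closed }e\in A}|x_e|\le\frac{30W}{u}H(x).$$

Apply Lemma 2.1(c) to $z=x+2\rho(x^\circ-x)$, where $\rho=u/(60W)=\Theta(m^{-10})$. Since $H$ is convex,

$$H(\tilde x)\le(1-\rho)H(x)+H(x^\circ).$$

By (4), the edge vectors of $x'$ and $\tilde x$ differ by at most $2\beta$. Hence $H(x')\le H(\tilde x)+4\beta w_\Sigma$. Induction now gives

$$H(x^{(k+t)})\le e^{-\rho t}\,\frac{uS}{100}+\Lambda^2(\sigma+\beta),\qquad 0\le t\le\tau .$$

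The right side stays below $uS/50$, as the induction requires. At $t=\tau$ it is below $uS/100$. Since $G_{\nu+3,3m+1}\le H$, this gives the gap condition of the next trap.

At time $k+t$, each BP $i\ge\nu$ is thus within $Se^{-\rho t}/30+\Lambda^2(\sigma+\beta)$ of $x^*_i$. Insert this into (9), using $1/r_e\le4W/S$ and $\beta\le e^{-\rho t}$. The weight of a pin is at least $u$. By (3), the step from time $k+t$ multiplies the length of pin $j+1$ by at most

$$\Lambda\max(e^{-\rho t},\sigma).$$

This length is at most $S$ at time $k$. The maximum is always at most $1$, and it is at most $\Lambda^{-7}$ once $t\ge m^{11}$. The final length is therefore at most

$$S\Lambda^{\tau-7(\tau-m^{11})}\le\Lambda^{-4\tau}.$$

If $\sigma=0$, the final length is at most

$$S\Lambda^\tau e^{-\rho\tau(\tau-1)/2}\le\Lambda^{-2\tau^2/m^{11}},$$

because $\tau\ge m^{12}$ and $\log\Lambda=O(\log m)$. ∎

### 4.3 The lower bounds

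The three lemmas combine to give the main result.

**Theorem 4.4.** *There is an absolute constant $\gamma>0$ with the following property. For every $\alpha\in(0,1)$ and infinitely many $n$, there is a BOT problem with a full tree topology whose $n$ terminals are distinct integer points in a square $Z$ of side at most $n^5$, and whose supplies and demands are integers at most $n^{2/\alpha}$. Start iteration (2) from BPs drawn independently and uniformly from $Z$. With probability at least $1-n^{-\gamma}$,*

$$\mathcal C(x^{(k)})\ge n^\gamma\,\mathcal C^*\qquad\text{for all }1\le k\le T,$$

*in each of the following cases.*

**(a)** *$T=2^{2^{n^\gamma}}$, for this problem and $\delta=0$.*

**(b)** *$T=2^{n^\gamma}$, for $\delta=0$ and every BOT problem obtained by changing each terminal position and each mass by at most $n^{-23}$.*

**(c)** *$T=n^{1/7}$, for all of these problems and every $0\le\delta\le1/n$.*

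*Proof.* Use the problem of Sect. 3 and $\gamma=1/2000$, and assume that the start is spread. The changes in (b) alter each weight by at most $2n^{-22}\le\Lambda^{-7}$. By Lemma 4.1, inequality (6) holds for $1\le k\le K+1$. Since $K=N^{0.145}\ge n^{1/7}$, this proves (c).

For $\delta=0$, Lemmas 4.2 and 4.3 give successive $(j,\tau_j)$-traps for $j=1,\dots,m$, with $\tau_1=m^{12}$. During the $\tau_j$ steps after trap $j$, node $3j-1$ stays within distance $1$ of $(jS,0)$ by (5). As $jS\le D/4$, inequality (6) holds without interruption until $\tau_m$ steps after the last trap. In general we may take $\tau_m=2^{m-1}m^{12}\ge 2^m$. For $\sigma=0$ we may take $\tau_m=m^{11+2^{m-1}}\ge2^{2^m}$. ∎

Gaussian noise of standard deviation $n^{-24}$ on the terminals stays within the range of (b) with high probability. Smith's algorithm therefore does not have polynomial smoothed complexity in the sense of [13], even with a random start and even for a factor-two approximation.

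The proof uses the start only through its edge lengths. It thus also covers the customary IRLS start, in which all lengths are taken to be equal.

In expectation, the top exponent in (a) can be made linear.

**Corollary 4.5.** *For every $\alpha\in(0,1)$ and infinitely many $n$, there is a problem with a full topology and polynomially bounded integer data for which the expected number of steps from a uniformly random start to cost $2\mathcal C^*$ is at least $2^{2^{n/3}}$.*

*Proof.* Take $\sigma=0$, delete the delay line and join the heavy source to node $0$. Then $n=3m+3$, and (5), (6) and Lemma 4.3 are unaffected. With probability $e^{-O(m^{14})}$, all BPs start within $\Lambda^{-3m^{12}}$ of $x^*$. In that case $x^{(1)}$ is a $(1,m^{12})$-trap, by (5), Lemma 2.1(b) and (4). The run then needs at least $m^{2^{m-1}}$ steps. Finally, $m^{2^{m-1}}e^{-O(m^{14})}\ge2^{2^{m+1}}$. ∎

## 5 The Euclidean Steiner tree problem

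For $\alpha=0$ all weights equal one, so there is no heavy spine. We replace it by a binary tree with terminals of two kinds, *near* and *far*.

A *piece of level $1$* is a BP, its *head*, joined to one near and one far terminal. A *piece of level $j\ge2$* consists of two pieces of level $j-1$ and three new BPs $v,b,b'$:

- The head $v$ is joined to a new near terminal and to $b$.
- The node $b$ is joined to $b'$ and to the head of the first smaller piece.
- The node $b'$ is joined to a new far terminal and to the head of the second smaller piece.

Take a piece of level $L$ and join its head to one more far terminal. This gives a full topology with $2^L-1$ near and $2^L$ far terminals, so $n=2^{L+1}-1$.

The edges to near terminals (*pins*) and the edges $bb'$ are *closed*. All other edges are *open*. Number the closed edges $1,2,\dots$ so that, within each piece, those of the two smaller pieces come first, then $bb'$, then the pin. Let $x^*$ place both ends of each closed edge on the horizontal axis at its number. This fixes the near terminals in $[1,n]$. Put the far terminals at $D+1,\dots,D+2^L$, where now $D=n^3$.

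Placing all BPs at $D$ gives $\mathcal C^*\le(2^L-1)D+n^2\le nD/2$. Each piece contains a path from its own far terminal to its own near terminal, and these $2^L-1$ paths are edge-disjoint. If the top pin has length at most $1$, the last far terminal adds a further edge of length at least $D-n$. In that case

$$\mathcal C(x)\ge2^L(D-n)\ge\mathcal C^*+D-2n^2. \tag{10}$$

**Theorem 5.1.** *Let $L$ be large and let every BP start within $n^{-10}$ of $x^*$. Then (10) holds for all $k\le2^{n/4}$. In particular, the relative error is at least $1/n$ for this long. After scaling the terminals into the unit square, the absolute error is at least $1/2$.*

*Proof.* Orient the open edges from left to right in $x^*$. Put $F_e=(1,0)$ on open edges and $F_e=0$ on closed edges. This is balanced at every BP except the heads of level $1$. Let $A_j$ be the subtree of edges outside the pieces of level $j$, and let $G_j$ be its gap.

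By Lemma 2.1(a), an edge grows by a factor of at most $\Lambda:=6n$ per step. Put $\tau_1=4$ and $\tau_{j+1}=\tau_j^2/2$, so that $\tau_j=2^{1+2^{j-1}}$. We claim that at time $\tau_1+\dots+\tau_{j-1}$, the gap $G_j$ and the lengths of all pins of level $j$ are at most $\Lambda^{-2\tau_j}$. For $j=1$ this holds because $8n^{-9}\le\Lambda^{-8}$.

Assume the claim for some $j<L$ and put $\beta=\Lambda^{-\tau_j}$. For the next $\tau_j$ steps, the pins of level $j$ have length at most $\beta$. Consider such a step. Suppose that $G_j(x)\le\beta^2$ and that the open edges of $A_j$ have length at least $1/2$. On an open edge of $A_j$ we then have three estimates:

- $|J_e-F_e|^2=2g_e(x)/|x_e|\le4\beta^2$.
- The frozen current is within $2\beta$ of $J_e$, by Lemma 2.1(b).
- The true current is within $8\beta$ of the frozen one, by (4).

Thus $|I_e-F_e|\le12\beta$. Since $x'$ lies on the axis, $g_e(x')=0$ and $|x'_e|\ge(1-12\beta)|x_e|$.

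Each closed edge of $A_j$ meets two open edges at a BP, so its current is at most $24\beta$. Hence

$$G_j(x')\le24\beta\,G_j(x)\le\Lambda^{1-\tau_j}G_j(x).$$

Both suppositions persist, the second because $\sum_j12\tau_j\Lambda^{-\tau_j}<1/4$. After $\tau_j$ steps we have $G_j\le\Lambda^{-\tau_j^2}=\Lambda^{-2\tau_{j+1}}$. As $G_j$ bounds both $G_{j+1}$ and the pins of level $j+1$, the claim follows.

The top pin has length at most $1$ during all these steps, and for $\tau_L\ge2^{n/4}$ further steps. ∎

## 6 Conclusions

The speed of Smith's algorithm on random BOT problems cannot be turned into a polynomial guarantee by assuming small integer data, a random start, small generic perturbations, or all but the crudest accuracy. Some safeguard against very short edges is needed for efficiency, in addition to numerical stability.

The bounds are asymptotic, assume exact arithmetic and concern a prescribed topology. They do not contradict the experiments of [9]. We prove no matching upper bound for the unclipped iteration. For $\alpha=0$, we also leave open whether a uniformly random start can be slow with high probability.

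## Appendix overview

- **A. Basic estimates:** proof of Lemma 2.1.
- **B. The delay line:** proof of Lemma 4.1.
- **C. Formation of the first trap:** proof of Lemma 4.2.
- **D. Breakdown has probability zero:** the slow runs are almost surely defined forever.

## A Basic estimates (Proof of Lem. 2.1)

**(a)** The field $I-J$ is the current of the potential $\Delta$, which vanishes at the terminals. Its divergence at the BPs is $-\operatorname{div}J$. A unit current injected at one BP produces an acyclic flow of value one, which is at most one on each edge. Superposition gives the first bound, and $|J_e|\le w_e$ gives the second. The same argument applies on $A$.

**(b), (c)** Consider

$$Q(z)=\sum_{e\in A}\Big(\frac{|z_e|^2}{2r_e}+\frac{w_e^2r_e}2-\langle F_e,z_e\rangle\Big)=G(z)+\sum_{e\in A}\frac{(|z_e|-w_er_e)^2}{2r_e}.$$

Since $F$ is balanced, the linear term depends only on the leaves. So $\tilde x$ minimizes $Q$ for the given leaves, and

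$$Q(x)-Q(\tilde x)=\tfrac12\sum_{e\in A}|\tilde x_e-x_e|^2/r_e.$$

Part (b) follows from $G\le Q$ and $Q(x)\le G(x)+\delta w_\Sigma$. Its last statement is the case where $A$ is the whole tree and $F=0$. For $\delta=0$ we have $w_er_e=|x_e|$, and (c) follows from $G(\tilde x)\le Q(z)$.

**(d)** The vertical coordinate of $x'$ is a combination of the functions $h^a$ of the terminals $a$, with coefficients of size at most $\sigma$. The current of $h^a$ on an edge is at most its total current, which equals its energy $\sum_e(h^a_e)^2/r_e$. The function $\psi(v)=\max(0,1-2|x_v-a|)$ has the same values at the terminals, and $\psi_e^2\le2|x_e|$. Harmonic functions minimize energy, so the energy of $h^a$ is at most $2w_\Sigma$. ∎

## B The delay line (Proof of Lem. 4.1)

A quantity is *negligible* if it is at most $\exp(-N^{\Omega(1)})$. For a vector $z=(z_1,z_2)$ put $\varphi_\pm(z)=z_1\pm N^3z_2$. Call $z$ *rightward* if both values are positive. Its direction is then within $N^{-3}$ of $(1,0)$.

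**Lemma B.1.** *Let $h=h^p$ on $A_{p,q}$ and $p\le i\le q-2\lambda$. Suppose that the spine edges $i,\dots,i+\lambda-1$ have total resistance at least $R$, and that the legs $i+\lambda,\dots,i+2\lambda-1$ have total conductance at least $1/R$. Then $h_{i+2\lambda}\le h_i/2$, and the current of $h$ on each spine edge beyond $i+\lambda$ is at most $h_i/R$. The mirror statement holds for $h^q$.*

*Proof.* All current enters at $p$ and leaves through the legs and through $q$. Hence both $h$ and its spine current are nonincreasing along the spine. Each of the $\lambda$ spine edges carries at least the current of the $\lambda$ legs, which is at least $h_{i+2\lambda}/R$. Thus $h_i\ge h_{i+\lambda}+h_{i+2\lambda}\ge2h_{i+2\lambda}$. The second claim follows from Ohm's law on the same spine edges. ∎

**Lemma B.2.** *In every iterate with $k\ge1$, and for $\varphi=\varphi_\pm$, the indices $i\le0$ with $\varphi(s_i)>0$ form an interval.*

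*Proof.* Otherwise there are $p<q\le0$ with $\varphi(s_{p-1})>0$, $\varphi(s_q)>0$ and $\varphi(s_i)\le0$ for $p\le i<q$. The currents that produced this iterate are positive multiples of its edge vectors. Balance at $p$ and $q$ gives $\varphi(y_p)<0<\varphi(y_q)$. Hence

$$\varphi(a_q)<\varphi(x_q)\le\varphi(x_p)<\varphi(a_p).$$

But $\varphi(a_i)$ is increasing for $-N\le i\le0$. ∎

**The first step.** Take $\lambda=N^{0.51}$ and $R=\lambda D/(8W)$. Each leg has conductance at least $1/(9D)$, and $\lambda^2\ge72W$. Together with (S1), this shows that Lemma B.1 applies throughout the delay line.

Put $b=N^{0.52}$ and let $-N+b\le i\le-b$. On $A_{i-b,i+b}$, the point $x^{(1)}_i$ is a convex combination of the terminals $a_l$ with $|l-i|<b$ and of the two end nodes. The end nodes have negligible coefficients. Thus $|y_i^{(1)}|\le b+1$.

Put $p_1=-3N/4$ and $q_1=-N/4$. By the last bound, each of $\varphi_\pm$ is positive on some spine edge before $p_1$ and on some spine edge between $q_1$ and $0$. By Lemma B.2, all spine edges of $A_{p_1,q_1}$ are rightward. Each then contributes $O(\sigma WD)$ to the gap, while each leg contributes at most $2(b+1)$. Hence

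$$G_{p_1,q_1}(x^{(1)})\le2N^{1.52}.$$

**The later steps.** Now take

$$\lambda=N^{0.845},\qquad b=N^{0.85},\qquad p_k=p_1+(k-1)b,\qquad q_k=q_1-(k-1)b.$$

For $k\le K+1$, the window $[p_k,q_k]$ contains $[-0.7N,-0.3N]$. We prove by induction that

$$G_{p_k,q_k}(x^{(k)})\le2N^{1.52}+(k-1)N^{1.1}\le3N^{1.52}. \tag{11}$$

By (7), inequality (11) gives $\sum|y_i|\le9N^{1.52}$ over the window. This includes the assertion of Lemma 4.1. It also shows that among any $\lambda/4$ consecutive inner nodes of the window, one has $|y_i|=o(\lambda)$. We obtain the following two properties in the window.

- **(W1)** Any $\lambda$ consecutive spine edges have total length at least $\lambda/3$, and each of $\varphi_\pm$ is positive on one of them. To see this, take a node with $|y_i|=o(\lambda)$ in the first quarter and another in the last quarter.
- **(W2)** Any $\lambda$ consecutive legs have total conductance at least $\lambda^2/(10N^{1.52})$. This follows from the Cauchy–Schwarz inequality, since their resistances sum to at most $10N^{1.52}$.

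As $\lambda^3\ge60WN^{1.52}$, Lemma B.1 applies in the window with $R=\lambda/(6W)$.

The frozen step on $A_{p_k,q_k}$ raises the gap by at most $\delta w_\Sigma=O(N^{1.01})$, by Lemma 2.1(b). On $A_{p_{k+1},q_{k+1}}$, the true step differs from it negligibly, by (4) and Lemma B.1. All terms of the gap are nonnegative, so (11) follows for $k+1$. ∎

## C Formation of the first trap (Proof of Lem. 4.2)

Throughout this appendix, $A=A_{c,3m+1}$ and $G=G_{c,3m+1}$.

### C.1 The spine is under tension

**Lemma C.1.** *For $1\le k\le K+1$, all spine edges $i\ge c$ are rightward. In the first iterate, $|s_i|\ge1$ for $i\ge0$. In the steps from $x^{(1)},\dots,x^{(K)}$, we have $|I_i-J_i|\le3U$ for $i\ge0$.*

*Proof.* By (W1) and Lemma B.2, it suffices to prove the first assertion for $i\ge0$.

Consider the step that produces $x^{(1)}$. In this paragraph, positions and currents denote horizontal components. By (S2), each gadget leg carries current $O(mN)$. Hence $I_0,\dots,I_{3m}$ differ from each other by $O(m^2N)$. There are two cases.

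- Suppose $x^{(1)}_0\le D/2$. The spine edges $i\ge0$ have total resistance $O(mD/W)$, so one of them carries a positive current $\Omega(W/m)$.
- Suppose $x_0^{(1)}>D/2$. Then $P_0=\Omega(m^3N)$. Moreover $I_{-1}\ge0$. Otherwise $x^{(1)}_{-1}>D/2$, so $P_{-1}>0$ and $I_{-2}<0$. Continuing in this way would give $x^{(1)}_c>D/2$, contrary to Lemma 4.1. Thus $I_0=\Omega(m^3N)$.

In both cases $I_i\ge1$ for all $i\ge0$. By (S2), $s_i^{(1)}\ge D/(2mW)\ge1$.

Vertical components of edges are at most $2\sigma$, so these edges are rightward.

Now suppose that the spine edges $i\ge c$ of $x^{(k)}$ are rightward. By subadditivity, $|w_i-w_{i-1}|$ is at most the weight of leg $i$. Hence

$$\sum_{i>c}|\operatorname{div}J(i)|\le2U+4nWN^{-3}\le2U+1 .$$

By Lemma 2.1(a), the currents of the frozen step on $A$ are within $2U+1$ of $J$. On spine edges $i\ge0$, the correction (4) carries negligible current, by Lemma B.1, (W1) and (W2). So $|I_i-J_i|\le3U$ there. The horizontal component of $I_i$ is then at least $W/3$, and Lemma 2.1(d) shows that $s'_i=r_iI_i$ is rightward. ∎

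By Lemmas B.2 and C.1, the sequence $\varphi_+(x_i^{(1)})$ consists of a bounded number of monotone runs. The spine of $x^{(1)}$ therefore has length $O(D)$. Writing $\mathcal E_k$ for the value of $\mathcal E$ in the step from $x^{(k)}$, Lemma 2.1(b) gives

$$\sum_{k\ge1}\mathcal E_k\le2\,\mathcal C(x^{(1)})=O(WD). \tag{12}$$

### C.2 The gap is small on average

Consider the step from $x=x^{(k)}$, where $1\le k\le K$. We have

$$g_e(x)=\langle J_e-F_e,x_e\rangle,\qquad \langle I_e-J_e,x_e\rangle=\langle I_e,\Delta_e\rangle-|\Delta_e|^2/r_e.$$

Summing over $e\in A$ gives

$$G(x)\le\sum_e\langle I_e-F_e,x_e^*\rangle+\sum_e\langle I_e-F_e,x_e-x^*_e\rangle-\sum_e\langle I_e,\Delta_e\rangle+\mathcal E_k .$$

Both $I$ and $F$ are balanced, and $x-x^*$ and $\Delta$ vanish at the terminals. The second and third sums therefore reduce to boundary terms at node $c$. By Lemmas 2.1(a) and 4.1, they are $O(N^{3.53})=O(S)$. We split the first sum by edge type.

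*Closed edges and legs of the delay line* have $x_e^*=0$ and contribute nothing.

*Spine edges of the delay line* contribute $O(Nw_\Sigma)=O(S)$ in total.

*Pullers.* By Lemmas 4.1 and C.1, the nodes $i\ge0$ have horizontal coordinates in $[-N^2,D+\sigma]$. So all pullers are extended and have length at least $D/2$. Lemma C.1 also gives, for $i\ge 0$,

$$|x'_i-x_i|\le3U\sum_{l\ge0}|s_l|/w_l=O(m^{-7}D).$$

With (8), we get $|I_e-F_e|=O(m^{-7}N)$ on each puller. The $2m$ pullers contribute $O(m^{-5}NS)$.

*Links.* Put $\xi_e=|I_e|/w_e-1$, which is $O(m^{-7})$ by Lemma C.1. Using (3) and $\xi\le\log(1+\xi)+\xi^2$, we obtain

$$\langle I_e-F_e,x_e^*\rangle\le w_e|x_e^*|\,\xi_e+g_e(x^*)\le w_e|x^*_e|\Big(\log\frac{|x'_e|}{|x_e|}+\xi_e^2\Big)+g_e(x^*).$$

Define $\Phi(x)=\sum_{\text{links}}w_e|x_e^*|\log|x_e|$. By (8), the links contribute at most $\Phi(x')-\Phi(x)+O(m^{-14}WD)$.

Since $WD=O(m^{11}NS)$, these estimates add up to

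$$G(x^{(k)})\le\Phi(x^{(k+1)})-\Phi(x^{(k)})+\mathcal E_k+O(m^{-3}NS).$$

Lemma C.1 gives $\Phi(x^{(1)})\ge0$, and $\Phi\le O(WD\log N)$ always. Summing and using (12),

$$\sum_{k=1}^KG(x^{(k)})=O(Km^{-3}NS). \tag{13}$$

### C.3 The first pin shrinks

Call $k\in\{1,\dots,K\}$ *good* if $G(x^{(k)})\le uS/100$ and $\mathcal E_k\le u^2S/(1000W)$. By (12) and (13), all but $O(K/m^3+m^{21})=O(K/m^3)$ indices are good.

At a good index, all open edges are extended, by (7). On each of them,

$$|\Delta_e|/r_e\le\sqrt{\mathcal E_k/r_e}\le\sqrt{4W\mathcal E_k/S}\le u/15 .$$

By (9) and (3), the step multiplies the length of pin $1$ by at most $1/2$. Any other step multiplies it by at most $\Lambda$. At the last good index, its length is therefore at most

$$9D\cdot2^{-3K/4}\Lambda^{O(K/m^3)}\le2^{-K/2}\le\Lambda^{-2m^{12}}.$$

There we also have $G_{2,3m+1}\le G\le uS/100$. This iterate is a $(1,m^{12})$-trap. ∎

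## D Breakdown has probability zero

**Lemma D.1.** *Fix $\alpha\in[0,1)$ and a full topology with nonzero flows. Almost every start gives a run without breakdown*

**(a)** *if the terminals are distinct and collinear;*

**(b)** *for almost every placement of the terminals in $\mathbb R^2$.*

*Proof.* Configurations with a zero edge form a null set. A smooth map whose derivative is surjective almost everywhere pulls null sets back to null sets. It therefore suffices to check this rank condition for the step. In (a), the target is the space of collinear configurations.

**(a)** First restrict the step to collinear configurations. The hyperplanes $x_e=0$ cut $\mathbb R^{n-2}$ into pointed polyhedral cells, and the step is rational on each cell. We show that its Jacobian determinant is not identically zero on any cell.

Take a vertex of the cell. Its zero edges join no two terminals. Hence there are exactly $n-2$ of them, and they join every BP to a terminal. Use their lengths $z_1,\dots,z_{n-2}$ as coordinates on the cell.

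The current minimizes $\frac12\sum_e r_eI_e^2$ minus a fixed linear form, over all balanced flows. At the vertex this quadratic form is still positive definite, because no path of zero edges joins two terminals. So the currents are analytic near the vertex, and $z'_l$ is $z_l$ times an analytic function. In particular, the step restricts to a map $\Psi_l$ of the face $z_{l+1}=\dots=z_{n-2}=0$.

On the $z_l$-axis, a single cluster of BPs is free, at some position $t$. Its neighbors sit at distinct terminals $b_0,b_1,\dots$, where edge $l$ leads to $b_0$. Up to a nonzero factor, $z'_l$ equals

$$\sum_{i\ge1}\pm\frac{w_i(b_i-b_0)}{t-b_i}.$$

This has distinct poles, so it is not identically zero. On the face of $\Psi_l$ we can thus write $z'_l=z_l^\kappa\psi$, with $\kappa\ge1$ and $\psi\not\equiv0$ on $z_l=0$. Then

$$\det D\Psi_l=\kappa z_l^{\kappa-1}\psi\,\det D\Psi_{l-1}+O(z_l^\kappa).$$

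By induction on $l$, none of these determinants vanishes identically.

The first step is analytic on the connected set of planar configurations without zero edges. It has full rank at some collinear configuration, and hence almost everywhere.

**(b)** The Jacobian determinant of the step is analytic in the terminals and BPs jointly, on the connected set where no edge vanishes. By Fubini's theorem, it suffices to find one point where it is nonzero.

The three weights at each BP satisfy the strict triangle inequalities. Building the tree outwards, we can therefore place all nodes so that $J$ is balanced and no two edges at a BP are parallel. Then $x'=x$.

Let $v$ be a displacement of the BPs in the kernel of the derivative at $x$. Differentiate the balance equations in the direction $v$ and pair the result with $v$. This gives

$$\sum_e w_e\,\frac{\langle x_e,v_e\rangle^2}{|x_e|^3}=0 .$$

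So $v_e\perp x_e$ on every edge. Root the tree at a terminal. If $v$ vanishes at both children of a BP, it vanishes at that BP, because the two edges are not parallel. Induction from the leaves gives $v=0$. ∎
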